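\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Open Question}

\title{Nash equilibria in infinite sequential games\\ with partially ordered preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pure Nash equilibria in multi-player infinite sequential games whose players need not be able to compare all plays. Le Roux and Pauly proved existence for strict weak orders, under determinacy and limit assumptions, and explained why their method stops there. We extend their theorem to strict partial orders. In particular, with any number of players and choices, an equilibrium exists if the plays preferred to a given play always form a Borel set and the orders satisfy a limit condition on ascending sequences.

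We then ask whether the mere existence of best responses suffices. For countable trees and analytic preference relations, a positive answer is equivalent to analytic determinacy. The equivalence persists for two players, binary choices and $G_\delta$ partial orders. For $F_\sigma$ relations on finitely branching trees, the positive answer is a theorem of ZFC.
\end{abstract}

\section{Introduction}

This article belongs to a line of work that derives equilibria of multi-player games from the determinacy of win-lose games. \textsc{Mertens} and \textsc{Neyman} \cite{mertens} obtained $\varepsilon$-Nash equilibria for bounded Borel payoffs from \textsc{Martin}'s theorem \cite{martin75}. \textsc{Le Roux} \cite{leroux13} obtained exact equilibria for preferences without infinite ascending chains. \textsc{Le Roux} and \textsc{Pauly} \cite[Theorems 25 and 26]{lp} allowed such chains, provided that they behave well in the limit.

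These last results require strict weak orders, so that incomparability is just indifference. Their authors name two obstacles to treating partial orders by linear extension: the extension may destroy the limit assumption, and it may create sets whose determinacy is unavailable. Later work has mostly concerned subgame perfection \cite{leroux16,fp}, or algorithms deciding whether a game with automaton-definable preferences has an equilibrium \cite{bgr,bfgr}. Among general existence theorems for exact Nash equilibria, we know of none closer to ours than those of \cite{leroux13,lp}.

We use two different arguments. The first works with the partial orders themselves and avoids both obstacles. It yields Theorem~\ref{thm:transfer}, a transfer theorem that contains \cite[Theorem 25]{lp}. Theorem~\ref{thm:char} is a more concrete version, for arbitrary trees and Borel sets of preferred plays. Its limit condition says that a player has no ascending sequence of plays through distinct choices at one of her nodes, and that an ascending sequence of her ever later deviations from a play stays below that play.

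The second argument needs no order structure. It shows that on a countable tree, the existence of best responses and the determinacy of one auxiliary game per player give an equilibrium (Theorem~\ref{thm:br}). For analytic preferences the auxiliary games are coanalytic. This cost is unavoidable even for Borel preferences: by Theorem~\ref{thm:equiv}, the resulting existence statement is equivalent to analytic determinacy. Theorems~\ref{thm:transfer}, \ref{thm:char} and~\ref{thm:equiv} are the main results.

\begin{center}
\textbf{Overview}\\[1ex]
\small
\begin{tabular}{lll|l}
Preferences & Tree & Assumption & Nash equilibrium\\
\hline\hline
strict weak orders$^*$ & finitely branching & limit condition & yes, \cite[Theorem 26]{lp}\\
strict partial orders$^\dagger$ & arbitrary & limit condition & yes, Theorem~\ref{thm:char}\\
\hline
strict weak orders$^*$ & countable & best responses & yes, Proposition~\ref{prop:weak}\\
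$F_\sigma$ relations & finitely branching & best responses & yes, Corollary~\ref{cor:br}\\
$G_\delta$ strict partial orders & binary & best responses & see $\ddagger$\\
analytic relations & countable & best responses & see $\ddagger$
\end{tabular}\\[1ex]
\footnotesize $^*$ With Borel terminal intervals. $^\dagger$ With Borel sets of preferred plays.\\
$^\ddagger$ Existence in all such games is equivalent to analytic determinacy (Theorem~\ref{thm:equiv}).
\end{center}

\section{Background}

We work in ZFC. A \emph{tree} is a non-empty prefix-closed set $T$ of finite sequences in which every node has a child. Its infinite branches are the \emph{plays}. They form the space $[T]$, whose basic open sets consist of the plays through a given node.

\begin{definition}[Game]
A \emph{game} $\langle A,T,d,(\prec_a)_{a\in A}\rangle$ consists of a set $A$ of players, a tree $T$, an owner function $d:T\to A$, and binary relations $\prec_a$ on $[T]$. We write $U_a(p)=\{q\mid p\prec_a q\}$ for the set of plays that $a$ prefers to $p$, and $p\preceq_a q$ for ``$p\prec_a q$ or $p=q$''.
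\end{definition}

Games with an outcome function fit this definition after pulling the preferences back to plays. A \emph{strict partial order} is an irreflexive and transitive relation. It is a \emph{strict weak order} if its complement is transitive too. A \emph{terminal interval} of a strict weak order is a set $I$ such that $p\in I$ and $q\not\prec p$ imply $q\in I$.

An \emph{$a$-node} is a node owned by $a$. A \emph{strategy} of $a$ selects a child of each $a$-node, and a \emph{profile} $s$ selects a child of every node. The profile induces a play $p(s)$ and splits into $s_a$ and $s_{-a}$. For any partial selection $s$ of children, $P(\gamma,s)$ is the set of plays through $\gamma$ that follow $s$ from $\gamma$ on. We omit $\gamma$ when it is the root.

\begin{definition}[Best response, equilibrium]
Let $\tau$ be a joint strategy of the players other than $a$. A play $p\in P(\tau)$ is a \emph{best response} to $\tau$ if $U_a(p)\cap P(\tau)=\emptyset$. The game \emph{has best responses} if such a play exists for all $a$ and $\tau$. A profile $s$ is a \emph{Nash equilibrium} if $p(s)$ is a best response to $s_{-a}$ for every $a$.
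\end{definition}

A \emph{pruning} is the restriction of a game to a tree $T'\subseteq T$. It is a \emph{one-player pruning} if all nodes with several children in $T'$ have the same owner.

Player $a$ \emph{forces} $X\subseteq[T]$ from $\gamma$ if $P(\gamma,s_a)\subseteq X$ for some strategy $s_a$. The set $X$ is \emph{determined for $a$} if, from each node, either $a$ forces $X$ or the others jointly force its complement. Borel sets are determined on every tree (\cite{martin75}, \cite[Theorem 20.5]{kechris}). \emph{Analytic determinacy} states that analytic sets, or equivalently coanalytic sets, are determined on countable trees. It holds if and only if the sharp $t^\#$ exists for every real $t$ \cite{martin70,harrington}, and so it fails in the constructible universe.

\begin{definition}[Best guarantee, {cf.~\cite[Definition 17]{lp}}]
$G_a(\gamma)$ is the set of plays $p$, not necessarily through $\gamma$, such that $a$ does not force $U_a(p)$ from $\gamma$.
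\end{definition}

If $\prec_a$ is transitive, then $G_a(\gamma)$ is upward closed. Its complement corresponds to the \emph{value} in \cite{bfgr}. The next lemma is the threat construction of \cite{mertens,leroux13,lp}.

\begin{lemma}\label{lem:threat}
Let each $\prec_a$ be irreflexive and let $p$ be a play such that each $U_a(p)$ is determined for $a$. If $p\in G_{d(\gamma)}(\gamma)$ for every prefix $\gamma$ of $p$, then a Nash equilibrium induces $p$.
\end{lemma}
\begin{proof}
Let $\gamma$ be a prefix of $p$, let $a=d(\gamma)$, and let $\delta$ be a child of $\gamma$ not on $p$. Player $a$ does not force $U_a(p)$ from $\delta$, since she does not from $\gamma$. So the others can force its complement from $\delta$. The subtrees at the various $\delta$ are disjoint, so one profile follows $p$ and contains all these threats. A unilateral deviation either yields $p$ again or triggers a threat against the deviator.
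\end{proof}

\section{Infinite sequential games with partially ordered preferences}

A play $q\neq p$ \emph{leaves $p$ at} their longest common prefix. A sequence $(q_n)$ is \emph{ascending} if $q_n\prec q_{n+1}$ for all $n$.

\begin{definition}[Limit condition]
An \emph{$a$-comb along $p$} is a sequence of plays $(q_n)$ that leave $p$ at $a$-nodes of strictly increasing length. An \emph{$a$-fan} is an infinite sequence of plays through pairwise distinct children of one $a$-node. A strict partial order $\prec$ satisfies the \emph{limit condition for $a$} if no $a$-fan is ascending, and every ascending $a$-comb $(q_n)$ along a play $p$ satisfies $q_n\prec p$ for all $n$.
\end{definition}

Finitely branching trees have no fans, and there this is the condition of \cite[Theorem 26]{lp}. Its clause on combs is a restricted form of what \textsc{Kukushkin} \cite{kuk08} calls $\omega$-transitivity.

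The first lemma replaces \cite[Lemma 19]{lp}, whose proof uses that guarantees are linearly ordered by inclusion. Here the player instead builds an ascending sequence of plays as the game goes on. In both lemmas of this section, we describe a strategy by a procedure that is run along the play, and we drop the index $a$ in the proof.

\begin{lemma}\label{lem:root}
Let $\prec_a$ be a strict partial order satisfying the limit condition for $a$. If $a$ forces $U_a(q_0)$ from $\gamma$, then she forces $U_a(q_0)\cap G_a(\gamma)$ from $\gamma$.
\end{lemma}
\begin{proof}
Put $Z=U(q_0)\cap G(\gamma)$. All nodes considered extend $\gamma$. Call a node \emph{won} if $a$ forces $Z$ from it. If an $a$-node is not won, then none of its children is.

A \emph{benchmark} is a play $q\succeq q_0$ outside $G(\gamma)$; thus $q_0$ is one. For a benchmark $q$, let $V(q)$ be the set of nodes that can be reached from $\gamma$ under some strategy forcing $U(q)$ from $\gamma$. Let $K_\delta(q)$ be the set of children of $\delta$ in $V(q)$. Then $\gamma\in V(q)$, and $q\preceq r$ implies $V(r)\subseteq V(q)$. If $\delta\in V(q)$, then $K_\delta(q)$ is non-empty, and it contains all children when $\delta$ is not an $a$-node. Moreover,
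\begin{equation}\label{eq:visit}
\text{if $\delta\in V(q)$ is not won, then some benchmark $r\succ q$ passes through $\delta$.}
\end{equation}
Indeed, from $\delta$ player $a$ forces $U(q)\subseteq U(q_0)$ but not $Z$, so some play of $U(q)$ through $\delta$ lies outside $G(\gamma)$.

\emph{The strategy.} If a won node is reached, $a$ forces $Z$ from there. Until then she holds a benchmark $q$ and a strategy $\sigma$, her \emph{plan}, such that at the current node $\delta$:
\begin{itemize}
\item[(i)] $\sigma$ forces $U(q)$ from $\delta$;
\item[(ii)] $\delta\in V(r)$ for all benchmarks $w,r$ such that $q\prec w\preceq r$ and $w$ passes through $\delta$.
\end{itemize}
She can start at $\gamma$ with $q=q_0$. Moves of the other players preserve (i) and (ii). At an $a$-node $\delta$ there are two cases.

\emph{Case 1: there are benchmarks $q\prec w\preceq r$ and distinct children $\delta_1,\delta_2$ of $\delta$ such that $w$ passes through $\delta_1$ and $\delta_2\in K_\delta(r)$.} By \eqref{eq:visit}, take a benchmark $w'\succ r$ through $\delta_2$. By (ii), $K_\delta$ is non-empty at all benchmarks $\succeq w'$. It is finite at one of them, as otherwise repeated use of \eqref{eq:visit} gives an ascending fan. Choose a benchmark $q^*\succeq w'$ minimising its size. Then $K_\delta$ is constant on the benchmarks $\succeq q^*$.

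Player $a$ moves to some $\delta^*\in K_\delta(q^*)$. Her new benchmark is $q^*$, and her new plan is a strategy witnessing $\delta^*\in V(q^*)$. Properties (i) and (ii) hold at $\delta^*$. At least one of $w,w'$ avoids $\delta^*$, and we call such a play the \emph{witness} of this step.

\emph{Case 2: otherwise.} She keeps $q$ and $\sigma$, and moves to $\delta_1=\sigma(\delta)$. If $q\prec w\preceq r$ are benchmarks and $w$ passes through $\delta_1$, then $K_\delta(r)$ is non-empty by (ii), and so equals $\{\delta_1\}$. Hence (i) and (ii) hold at $\delta_1$.

\emph{Verification.} Let $p$ be a resulting play that meets no won node. We claim that $q\prec p$ for every benchmark $q$ held along $p$. If Case 1 occurs finitely often, this follows from (i) for the last plan, since the benchmarks increase. Otherwise the witnesses form an ascending comb along $p$, and each benchmark held is below a witness, so the limit condition gives the claim. In particular $p\in U(q_0)$.

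Suppose that $p\notin G(\gamma)$, so that $p$ is a benchmark. By (ii) with $w=r=p$, all nodes of $p$ from $\gamma$ on lie in $V(p)$. At each such $a$-node $\delta$, the set $K_\delta$ is constant on the benchmarks $\succeq p$. In Case 1 this holds by the choice of $q^*$, and in Case 2 by taking $w=p$.

Assume first that $K_\delta(p)$ is a singleton at all $a$-nodes of $p$ from some node $\delta_0$ on. A strategy witnessing $\delta_0\in V(p)$ must then keep choosing along $p$, which gives $p\in U(p)$. Assume next that infinitely many of the sets $K_\delta(p)$, for $a$-nodes $\delta$ on $p$, contain a child off $p$. Constancy and \eqref{eq:visit} give benchmarks $p\prec r_1\prec r_2\prec\cdots$ through such children, in order of depth. They form an ascending comb along $p$, so $r_1\prec p$. In both cases $p\prec p$, a contradiction. Hence $p\in Z$.
\end{proof}

The next step is to meet the best guarantees at all nodes of a play simultaneously. Revising a plan along the play is the idea of \cite[Definition 2.7]{leroux13} and \cite[Lemma 20]{lp}. We arrange the revisions so that they produce a comb.

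\begin{lemma}\label{lem:all}
Let $\prec_a$ be a strict partial order with the following properties.
\begin{enumerate}
\item[(A)] Whenever $a$ forces $U_a(q)$ from $\gamma$, she forces $U_a(q)\cap G_a(\gamma)$ from $\gamma$.
\item[(B)] Let $(q_n)$ be an ascending $a$-comb along $p$, with $q_n$ leaving $p$ at $\gamma_n$. If $q_n\notin G_a(\gamma_n)$ and $q_{n+1}\in G_a(\gamma_n)$ for all $n$, then $q_n\prec_a p$ for all $n$.
\end{enumerate}
Then for every strategy $s_a$ there is a strategy $t_a$ such that each $p\in P(t_a)$ lies in $G_a(\gamma)$ for all $a$-nodes $\gamma$ on $p$, and satisfies $q\preceq_a p$ for some $q\in P(s_a)$.
\end{lemma}
\begin{proof}
Player $a$ follows a plan $\sigma$, initially $s_a$. At an $a$-node $\delta$ a revision is \emph{due} if, for some $q\in P(\delta,\sigma)$, she forces $U(q)$ from a child $\delta'\neq\sigma(\delta)$. Before moving, she then adopts a new plan $\sigma'$ and records a play $w$ such that
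\begin{equation}\label{eq:rev}
q\preceq w,\qquad w\notin G(\delta),\qquad P(\delta,\sigma')\subseteq U(w)\cap G(\delta),
\end{equation}
and $w$ passes through $\delta$ but not through $\sigma'(\delta)$.

Such a choice is possible. If she forces $U(q)\cap G(\delta)$ from a child other than $\sigma(\delta)$, let $\sigma'$ move there and do so, and take $w=q$. Otherwise some $w\in U(q)\setminus G(\delta)$ passes through $\delta'$. By (A), a strategy $\sigma'$ forces $U(w)\cap G(\delta)$ from $\delta$. This set is contained in $U(q)\cap G(\delta)$, so $\sigma'(\delta)=\sigma(\delta)\neq\delta'$.

This procedure defines $t_a$. Let $p\in P(t_a)$, and let $\delta_k,q_k,w_k,\sigma_k$ be the node, the two plays and the new plan of the $k$-th revision along $p$. We have $q_{k+1}\in P(\delta_{k+1},\sigma_k)\subseteq P(\delta_k,\sigma_k)$. So \eqref{eq:rev} gives
\[
w_k\prec q_{k+1}\preceq w_{k+1},\qquad w_k\notin G(\delta_k),\qquad w_{k+1}\in G(\delta_k).
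\]
Also $w_k$ leaves $p$ at $\delta_k$. Hence $q_k\preceq w_k\prec p$ for all $k$. This follows from (B) if there are infinitely many revisions, and from \eqref{eq:rev} for the last revision otherwise.

Consequently, if $\sigma$ is the plan by which $a$ moves at an $a$-node $\delta$ of $p$, then some $q\in P(\delta,\sigma)$ satisfies $q\preceq p$. Take the play $q_k$ of the next revision, or $p$ itself if there is none. The same choice gives $q\in P(s_a)$ with $q\preceq p$.

Finally, suppose that some strategy forces $U(p)$ from a node of $p$. As $p\notin U(p)$, this strategy departs from $p$ at an $a$-node $\delta$, to a child from which it forces $U(p)$. Take $\sigma$ and $q\preceq p$ for this $\delta$ as above. If $\sigma$ was adopted at $\delta$, then $q\in G(\delta)$, so $p\in G(\delta)$, which is false. If no revision took place at $\delta$, then $U(p)\subseteq U(q)$ shows that one was due. Both cases are impossible.
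\end{proof}

We say that a Nash equilibrium with play $p$ \emph{honours} a profile $s$ if for every $a$ there is $q\in P(s_a)$ with $q\preceq_a p$. Each player then keeps every upward closed objective that her part of $s$ secured.

\begin{theorem}\label{thm:transfer}
Consider a game in which the following hold for every player $a$.
\begin{enumerate}
\item The relation $\prec_a$ is a strict partial order.
\item Every set $U_a(p)$ is determined for $a$.
\item Properties (A) and (B) of Lemma~\ref{lem:all} hold.
\end{enumerate}
Then the game has a Nash equilibrium, and in fact every profile is honoured by one.
\end{theorem}
\begin{proof}
Given $s$, let every player use the strategy $t_a$ of Lemma~\ref{lem:all}, and apply Lemma~\ref{lem:threat} to the resulting play.
\end{proof}

Let us check that this contains \cite[Theorem 25]{lp}. There the preferences are strict weak orders, and Conditions 2 and 3 of that theorem give our second assumption. The sets $G_a(\gamma)$ are then terminal intervals. So they are linearly ordered by inclusion, and $q\notin G_a(\gamma)$ implies $G_a(\gamma)\subseteq U_a(q)$. Condition 5 provides a strategy forcing $G_a(\gamma)$ from $\gamma$, which gives (A). In the situation of (B), the play $q_{n+1}$ shows that $G_a(\gamma_{n+1})\subsetneq G_a(\gamma_n)$. Condition 4 then yields $p\in G_a(\gamma_n)\subseteq U_a(q_n)$.

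The next theorem is stated without guarantees. It extends the existence part of \cite[Theorem 26]{lp} to partial orders and to arbitrary branching.

\begin{theorem}\label{thm:char}
Consider a game in which the $\prec_a$ are strict partial orders and all sets $U_a(p)$ are Borel. The following are equivalent.
\begin{enumerate}
\item Each $\prec_a$ satisfies the limit condition for $a$.
\item In every pruning, every profile is honoured by a Nash equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
$1\Rightarrow2$. The assumptions pass to prunings. The limit condition gives (B) directly and (A) by Lemma~\ref{lem:root}, so Theorem~\ref{thm:transfer} applies.

$2\Rightarrow1$. The prefixes of an ascending $a$-fan form a one-player pruning without an equilibrium. The prefixes of an ascending $a$-comb $(q_n)$ along $p$ form a one-player pruning whose plays are $p$ and the $q_n$. Only $p$ can be an equilibrium play there. Honouring a profile that induces $q_n$ therefore means $q_n\prec_a p$.
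\end{proof}

Lemmas~\ref{lem:root} and~\ref{lem:all} use no determinacy. We may therefore apply them to an extension of the preferences, whether or not that extension is measurable.

\begin{corollary}\label{cor:ext}
Let all sets $U_a(p)$ be Borel, and let each $\prec_a$ be contained in a strict partial order $\prec_a^*$ satisfying the limit condition for $a$. Then the game has a Nash equilibrium. Such an order $\prec_a^*$ exists in each of the following cases.
\begin{enumerate}
\item There is no infinite $\prec_a$-ascending sequence.
\item $T$ is finitely branching, $\prec_a$ is a strict partial order, and all sets $\{q\mid p\preceq_a q\}$ are closed.
\item $T$ is finitely branching, $\prec_a$ is acyclic, and all sets $\{q\mid q\prec_a p\}$ are open.
\end{enumerate}
\end{corollary}
\begin{proof}
The best guarantees for $\prec_a^*$ are contained in those for $\prec_a$. So we apply Lemmas~\ref{lem:root} and~\ref{lem:all} to the $\prec_a^*$, and Lemma~\ref{lem:threat} to the $\prec_a$.

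In the first case take the transitive closure. In the second take $\prec_a$ itself: for an ascending comb $(q_n)$ along $p$, closedness gives $q_n\prec_a q_{n+1}\preceq_a p$.

In the third case we use the trace, as is common in the study of maximal elements \cite{quartieri}. Let $U^+(p)$ be the set of plays above $p$ in the transitive closure, and put $p\prec_a^*q$ if $U^+(q)\subsetneq U^+(p)$. By acyclicity this order contains $\prec_a$. Let $(q_n)$ be a $\prec_a^*$-ascending comb along $p$. By openness, each $r\in U^+(p)$ lies in $U^+(q_m)$ for all large $m$. Hence $U^+(p)\subseteq U^+(q_{n+1})\subsetneq U^+(q_n)$.
\end{proof}

\section{The best-response argument}

In this section $T$ is countable and the preferences are arbitrary relations. We let the players construct a whole profile in $\omega$ stages, and we let each player choose the threats that are directed against herself.

Enumerate $T$ as $\gamma_0,\gamma_1,\ldots$ so that each node comes after its proper prefixes. At stage $n$ the value $s(\gamma_n)$ is fixed. The \emph{chooser} at this stage is the owner of the longest prefix of $\gamma_n$ that lies on $p(s)$. This prefix may be $\gamma_n$ itself, and the earlier stages determine it. In the win-lose game $H_a$, player $a$ acts whenever she is the chooser, and a single opponent acts at all other stages. Player $a$ wins if the resulting profile lies in
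\[
W_a=\{s\mid p(s)\text{ is a best response to }s_{-a}\}.
\]

\begin{lemma}\label{lem:sim}
If $a$ has a best response to every joint strategy of the other players, then her opponent has no winning strategy in $H_a$.
\end{lemma}
\begin{proof}
Let $\Theta$ be a strategy of the opponent. We define a profile $t$ by recursion along the enumeration. Call $\gamma_n$ \emph{relevant} if it is not an $a$-node and $t$ points towards $\gamma_n$ at every proper prefix of $\gamma_n$ not owned by $a$. At the other nodes, choose $t$ arbitrarily.

For relevant $\gamma_n$, simulate the stages before $n$, with the opponent following $\Theta$. When $a$ acts at stage $m$, she moves towards $\gamma_n$ if $\gamma_m$ is a prefix of $\gamma_n$, and chooses $t(\gamma_m)$ otherwise. We claim that all choices at proper prefixes of $\gamma_n$ point towards $\gamma_n$. Stage $n$ then belongs to the opponent, and we let $t(\gamma_n)$ be the choice of $\Theta$.

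The claim follows by induction along the prefixes $\gamma_m$. If $\gamma_m$ is an $a$-node, then $a$ is the chooser and moves towards $\gamma_n$. Otherwise $\gamma_m$ is relevant. The prefixes of $\gamma_n$ listed before stage $m$ are exactly the proper prefixes of $\gamma_m$. So the simulations for $\gamma_m$ and $\gamma_n$ agree before stage $m$, and $\Theta$ chooses $t(\gamma_m)$, which points towards $\gamma_n$.

Let $p$ be a best response to $\tau=t_{-a}$. Let $a$ play against $\Theta$ by following $p$ at prefixes of $p$ and copying $t$ at her other stages, and let $s$ be the result. The same induction shows that $p(s)=p$. At every node that leaves $p$ at an $a$-node, $a$ is the chooser, so $s$ agrees with $t$ there. Thus $P(s_{-a})$ and $P(\tau)$ both consist of $p$ and of the plays that leave $p$ at an $a$-node and follow $\tau$ afterwards. Hence $s\in W_a$, and $\Theta$ is not winning.
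\end{proof}

\begin{theorem}\label{thm:br}
If a game on a countable tree has best responses and all the games $H_a$ are determined, then it has a Nash equilibrium.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sim}, each $a$ has a winning strategy in $H_a$. Every stage has exactly one chooser, so these strategies can be played together. They produce a profile in $\bigcap_a W_a$.
\end{proof}

\begin{corollary}\label{cor:br}
A game with best responses has a Nash equilibrium in each of the following cases.
\begin{enumerate}
\item $T$ is countable, the $\prec_a$ are analytic subsets of $[T]^2$, and analytic determinacy holds.
\item $T$ is finitely branching and the $\prec_a$ are $F_\sigma$ subsets of $[T]^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The complement of $W_a$ is the projection of $\{(s,q)\mid q\in P(s_{-a})\text{ and }p(s)\prec_a q\}$. The condition $q\in P(s_{-a})$ is closed and $s\mapsto p(s)$ is continuous. So the projection is analytic in the first case. In the second case it is $F_\sigma$, because $[T]$ is compact.
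\end{proof}

For strict weak orders, Borel determinacy is enough as well.

\begin{proposition}\label{prop:weak}
Let $T$ be countable and let the $\prec_a$ be strict weak orders with Borel terminal intervals. If the game has best responses, then it has a Nash equilibrium.
\end{proposition}
\begin{proof}
Let $X_a$ be the set of plays $p$ that lie in $G_a(\gamma)$ for all $a$-nodes $\gamma$ on $p$. It is Borel, as the countably many $G_a(\gamma)$ are terminal intervals. Every best response $p$ of $a$ lies in $X_a$, since otherwise she could follow $p$ to some $\gamma$ and force $U_a(p)$ from there. So the others cannot force the complement of $X_a$ from the root, and hence $a$ forces $X_a$. Let all players do so, and apply Lemma~\ref{lem:threat}.
\end{proof}

\section{Absence of Nash equilibria}

We now show that, if analytic determinacy fails, there is a game with Borel partial orders that has best responses but no equilibrium. The construction needs two disjoint coanalytic sets that are both large in the Turing degrees.

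We use the notation of \cite{sacksbook}. Thus $\le_T$ is Turing reducibility, $\omega_1^x$ is the least ordinal not computable from $x$, and $x^{(\alpha)}$ is the $\alpha$-th jump of $x$ for $\alpha<\omega_1^x$. A set $E\subseteq2^\omega$ is \emph{cofinal} if every real is computable from an element of $E$. The following published results are used in their relativised forms.
\begin{enumerate}
\item[(F1)] If $t^\#$ does not exist and $z\ge_T t$, then some $z$-admissible ordinal is not a cardinal in $L[t]$ (\textsc{Silver}; see \cite{harrington} and \cite[Theorem 1.3]{cs}).
\item[(F2)] Every countable $z$-admissible ordinal above $\omega$ equals $\omega_1^b$ for some $b\ge_T z$ (\textsc{Sacks} \cite{sacks}).
\item[(F3)] Let $1\le\alpha<\omega_1^b$ and $\omega\le\eta<\omega_1$. If $c\subseteq\omega$ is $\Sigma^0_\alpha(b\oplus u)$ for every well-ordering $u$ of $\omega$ of type $\eta$, then $c$ is $\Sigma^0_\alpha(b)$ (\textsc{Sami} \cite{sami}).
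\item[(F4)] If $c\not\le_T y$, then $c\oplus y_0\ge_T y_0'$ for some $y_0\ge_T y$ (\textsc{Posner} and \textsc{Robinson} \cite{pr}).
\item[(F5)] If $\alpha<\omega_1^x$ and $y\ge_T x^{(\alpha)}$, then $\tilde x^{(\alpha)}\equiv_T y$ for some $\tilde x\ge_T x$ (\textsc{MacIntyre} \cite{macintyre}).
\item[(F6)] Well-orderings hyperarithmetical in $b$ have type below $\omega_1^b$. The reals $x$ such that $L_{\omega_1^{x\oplus t}}[x\oplus t]$ satisfies a fixed $\Sigma_1$ formula about $x$ and $t$ form a $\Pi^1_1(t)$ set (\textsc{Spector}, \textsc{Gandy}; see \cite{sacksbook}).
\end{enumerate}

Step 1 of the next proof follows \textsc{Sami}'s proof of \textsc{Harrington}'s theorem \cite{sami} and gives one cofinal coanalytic set. The other steps split that set in two.

\begin{lemma}\label{lem:split}
Suppose that $t^\#$ does not exist for some real $t$. Then there are disjoint cofinal coanalytic sets $E_0,E_1\subseteq2^\omega$, both closed under arithmetical equivalence.
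\end{lemma}
\begin{proof}
By a \emph{pair} we mean $(\rho,X)\in L[t]$ with $\rho$ an infinite ordinal and $X\subseteq\rho\times\rho$. Pairs are compared in the canonical well-order of $L[t]$. Put $\rho^*=\omega\cdot(\rho+1)$.

Let $t$ be arithmetical in $x$, and let $(\rho,X)\in L_{\omega_1^x}[t]$, so that $\rho^*<\omega_1^x$. Take a well-ordering $r$ of $\omega$ of type $\rho$ that is arithmetical in $x$, and let $X_r\subseteq\omega\times\omega$ be the copy of $X$ along $r$. The isomorphism between two such orderings is given by a recursion of length $\rho$, each step of which costs finitely many jumps. So it is computable from $x^{(\rho^*)}$. Since $n+\rho^*=\rho^*$ for finite $n$, the degrees of $x^{(\rho^*)}$ and $X_r\oplus x^{(\rho^*)}$ depend only on the pair and on the arithmetical degree of $x$.

Call a pair \emph{hard for $x$} if it lies in $L_{\omega_1^x}[t]$ and $X_r\not\le_T x^{(\rho^*)}$. If $t$ is arithmetical in $x$ and some pair is hard for $x$, take the least such pair. Put $x$ into $E_0$ if
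\[
X_r\oplus x^{(\rho^*)}\ge_T x^{(\rho^*+1)},
\]
and into $E_1$ otherwise. These sets are disjoint and closed under arithmetical equivalence. The admissible set $L_{\omega_1^x}[x]$ contains all the orderings, copies and jump hierarchies involved, so hardness and the displayed condition are $\Delta_1$ over it. The predecessors of a pair in $L_\beta[t]$ lie in $L_\beta[t]$. Hence membership in $E_i$ is uniformly $\Sigma_1$, and $E_i$ is coanalytic by (F6).

To prove cofinality, fix $z\ge_T t$.

\emph{Step 1: some $x\ge_T z$ has a hard pair.} By (F1) there are a $z$-admissible ordinal $\nu$ and a pair $(\rho,X)$ such that $\rho<\nu$ and $X$ well-orders $\rho$ in type $\nu$. By collapsing a countable elementary submodel, we may assume that $\nu$ is countable and that $(\rho,X)\in L_\eta[t]$ with $\eta$ countable. By (F2), take $b\ge_T z$ with $\omega_1^b=\nu$, and take $r\le_T b$ of type $\rho$. Then $X_r$ has type $\omega_1^b$, so it is not hyperarithmetical in $b$. By (F3) with $\alpha=\rho^*+2$, some well-ordering $u$ of type $\eta$ satisfies $X_r\not\le_T(b\oplus u)^{(\rho^*)}$. As $\omega_1^{b\oplus u}>\eta$, the pair is hard for $b\oplus u$.

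\emph{Step 2: fixing the least pair.} Now let $(\rho,X)$ be the least pair that is hard for some $x\ge_T z$, and fix such an $x$. Take $r\le_T x$ of type $\rho$, and put $c=X_r$ and $y=x^{(\rho^*)}$, so that $c\not\le_T y$. By minimality, $(\rho,X)$ is the least hard pair of every $\tilde x\ge_T x$ with $c\not\le_T\tilde x^{(\rho^*)}$. By (F5), it therefore suffices to find $y_0,y_1\ge_T y$, neither of which computes $c$, such that
\[
c\oplus y_0\ge_T y_0'\qquad\text{and}\qquad c\oplus y_1\not\ge_T y_1'.
\]
The real $y_0$ is given by (F4). It does not compute $c$, because it does not compute $y_0'$.

\emph{Step 3: constructing $y_1$.} This is a standard cone avoidance argument. Put $e=(y\oplus c)'$. We build $g:\omega^2\to2$ such that $\lim_k g(n,k)=e(n)$ for all $n$, and such that $u\not\le_T v\oplus g$ for both $(u,v)=(c,y)$ and $(u,v)=(e,y\oplus c)$. In both cases $u\not\le_T v$.

A condition $(f,m)$ consists of a finite part $f$ of $g$ and a number $m$. A finite extension of $f$ is \emph{allowed} if its new values at points $(n,k)$ with $n<m$ equal $e(n)$. The allowed extensions form a computable set. We strengthen a condition by passing to an allowed extension and by increasing $m$.

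Given $(u,v)$ and a Turing functional $\Phi$, pass if possible to an allowed $f_1$ such that $\Phi^{v\oplus f_1}$ converges to a value different from $u$ at some argument. If this is impossible, then at some argument no allowed extension gives convergence, since otherwise $u\le_T v$. In either case $\Phi^{v\oplus g}\neq u$. Treat all these requirements in turn, while making $g$ total and letting $m$ tend to infinity.

Then $y_1=y\oplus g$ does not compute $c$. Moreover $e\le_T y_1'$ and $e\not\le_T c\oplus y_1$, as required.
\end{proof}

In the game below, a closed set without a maximal element has to contain a whole orbit of a minimal rotation. This use of a rotation is recalled from \textsc{Kukushkin}'s work on maximal elements \cite{kuk05}.

\begin{lemma}\label{lem:game}
Let $E_0,E_1$ be as in Lemma~\ref{lem:split}, and let players $0$ and $1$ alternately choose bits. There are $G_\delta$ strict partial orders $\prec_0,\prec_1$ on $2^\omega$ such that every non-empty closed set has a maximal element for each of them, and yet the game has no Nash equilibrium.
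\end{lemma}
\begin{proof}
Fix $i$. Since $2^\omega\setminus E_i$ is analytic, it is the projection of a $G_\delta$ set $R\subseteq2^\omega\times2^\omega$. Distribute the moves of player $i$ in a play $p$ cyclically among three sequences. Call the first two $z(p)$ and $w(p)$, and let $k(p)\in\omega\cup\{\infty\}$ be the position of the first $1$ in the third. Player $i$ can prescribe these three values whatever her opponent does. Read $z(p)$ as a $2$-adic integer, so that all forward orbits of $z\mapsto z+1$ are dense. Put $p\prec_i q$ if $k(q)<\infty$ and one of the following holds:
\begin{itemize}
\item[(a)] $k(p)<k(q)$, $z(q)=z(p)$ and $w(q)=w(p)$;
\item[(b)] $k(p)=\infty$, $z(q)=z(p)+1$ and $(p,w(q))\in R$.
\end{itemize}
This relation is $G_\delta$ and irreflexive. If $p\prec_i q\prec_i r$, then $q\prec_i r$ holds by (a), and so $p\prec_i r$ holds by the same clause as $p\prec_i q$.

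\emph{There is no equilibrium.} Given a play $p$, choose $i$ with $p\notin E_i$. Player $i$ forces $U_i(p)$ from the root, using (a) if $k(p)<\infty$ and using (b) otherwise.

\emph{Maximal elements exist.} Suppose that a non-empty closed set $F$ has no $\prec_i$-maximal element. Let
\[
Z=\{z(p)\mid p\in F,\ k(p)=\infty\},
\]
which is compact. Any $q\in F$ with $k(q)<\infty$ starts an ascending sequence in $F$ along which $z$ is constant and $k$ tends to infinity. An accumulation point of this sequence shows that $z(q)\in Z$. So $z(q)\in Z$ for all $q\in F$. Hence $Z$ is non-empty, and (b) gives $Z+1\subseteq Z$. Therefore $Z=2^\omega$.

By cofinality, take $z\in E_i$ computing the tree of prefixes of $F$. The set of $p\in F$ with $k(p)=\infty$ and $z(p)=z$ is a non-empty $\Pi^0_1(z)$ class. Its leftmost element $p$ satisfies $z\le_T p\le_T z'$, so $p\in E_i$. Neither (a) nor (b) then allows a play above $p$, a contradiction.
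\end{proof}

\begin{theorem}\label{thm:equiv}
The following are equivalent over ZFC.
\begin{enumerate}
\item Analytic determinacy.
\item Every game on a countable tree with analytic preferences that has best responses has a Nash equilibrium.
\item For every game on a countable tree with analytic preferences, if all one-player prunings have Nash equilibria, then all prunings do.
\item Every alternating two-player game on the binary tree has a Nash equilibrium, provided that both preferences are $G_\delta$ strict partial orders with a maximal element in every non-empty closed set.
\end{enumerate}
\end{theorem}
\begin{proof}
$1\Rightarrow2$. This is the first case of Corollary~\ref{cor:br}.

$2\Rightarrow3$. Within a pruning, the nodes consistent with a joint strategy $\tau$ of the opponents of $a$ form a one-player pruning. An equilibrium play of the latter is a best response to $\tau$. So every pruning has best responses, and its preferences are still analytic.

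$3\Rightarrow4$. In a one-player pruning, a play that is maximal for the player who has the choices is an equilibrium play.

$4\Rightarrow1$. By Lemmas~\ref{lem:split} and~\ref{lem:game}, every real has a sharp. Analytic determinacy follows by \cite{martin70}.
\end{proof}

\section{Outlook}

For strict weak orders, \cite[Theorem 26]{lp} shows that a failure of equilibrium in a finitely branching Borel game can always be traced to a one-player comb. Theorem~\ref{thm:char} keeps this simple obstruction for partial orders, provided that the equilibria are asked to honour given profiles. For bare existence, Theorem~\ref{thm:equiv} shows that ZFC, if consistent, cannot even prove that a failure is always witnessed by some one-player pruning.

All our results concern Nash equilibria. For antagonistic games with strict weak orders, \cite[Theorem 22]{lp} gives subgame perfect equilibria, and our proofs do not extend that conclusion.

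\begin{question}
Let two players have the preferences $\prec$ and $\prec^{-1}$ on a finitely branching tree, where $\prec$ is a Borel strict partial order and each preference satisfies the limit condition for its player. Is there always a subgame perfect equilibrium?
\end{question}

\end{document}
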